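\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\def\Prob{\mathbb{P}}
\def\Exp{\mathbb{E}}
\def\Dir{\mathcal{E}}
\def\gap{\operatorname{gap}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{From sampling with jumps to continuous sampling: a sandwich theorem for Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed Sensing (CS) prescribes independent measurements, whereas Magnetic Resonance Imaging (MRI) acquires data along continuous paths. Chauffert, Ciuciu, Weiss and Gamboa proposed an intermediate scheme: a Markov chain which jumps to an independent location with probability $\alpha$ at each step. In this paper, we ask when the jumps make a difference. Let $\Delta$ be the largest change that they cause in a mean hitting time. We consider any finite irreducible chain started at equilibrium, and any fixed $\varepsilon\in(0,1)$. Once the number $m$ of steps exceeds $\Delta+1/\alpha$ by a polylogarithmic factor, the pattern sampled with jumps can be placed, with high probability, between two jump-free trajectories of lengths $(1\pm\varepsilon)m$. In this regime, exact recovery thresholds agree within a factor $1\pm\varepsilon$, for every sensing matrix and every class of signals. The dependence on $\Delta$ is optimal up to logarithms for lazy walks on vertex-transitive graphs of bounded degree. For lazy Metropolis sampling of 3D $k$-space with uniform or inverse-cube density and acceleration factor $r$, the critical jump probability is $r^{-2}$ up to logarithms.
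\end{abstract}

\section{Introduction}

Variable density sampling recovers sparse signals from rows of a matrix $A$ drawn independently under a distribution $\pi$ \cite{KW,BDJR}. An MRI scanner cannot follow this prescription, since its successive measurements must be close in the Fourier domain ($k$-space). Chauffert, Ciuciu, Weiss and Gamboa \cite{CCWG} therefore drew the rows along a local Markov chain with transition matrix $P$ and stationary distribution $\pi$. Their guarantee deteriorates with the spectral gap of $P$, which led them to the modified chain
\begin{equation*}
P^{(\alpha)}=(1-\alpha)P+\alpha\Pi,\qquad \Pi(x,y)=\pi_y .
\end{equation*}
Its trajectory consists of independent continuous pieces of mean length $1/\alpha$. The jumps restore independence, but they violate the constraint that motivated the chain. The experiments of \cite{CCWG,CCKW} thus raise a basic question: how many jumps are needed before the scheme really differs from the continuous one?

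We answer it in terms of hitting times. Let $\tau_y$ be the number of transitions needed to reach $y$, and set
\begin{equation*}
\Delta=\Delta(\alpha)=\max_{x,y}\bigl|\Exp_x\tau_y-\Exp^{(\alpha)}_x\tau_y\bigr|,
\end{equation*}
where the two expectations refer to $P$ and $P^{(\alpha)}$ started at $x$. The \emph{pattern} $\Omega_m(X)$ of a trajectory $X$ is the multiset of the states $X_t$, $1\le t\le m$. Inclusions between patterns take multiplicities into account.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $P$ be irreducible on $n\ge2$ states, let $\alpha,\varepsilon,\eta\in(0,1)$, and let the integer $m\ge2$ satisfy
\begin{equation}\label{eq:hyp}
m\ge C\varepsilon^{-6}\,(\Delta+1/\alpha)\log^3(nm/\eta).
\end{equation}
Then a stationary $P^{(\alpha)}$-chain $X^{(\alpha)}$ can be coupled with two stationary $P$-chains $X^-$ and $X^+$ so that, with probability at least $1-\eta$,
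\begin{equation}\label{eq:sand}
\Omega_{(1-\varepsilon)m}(X^-)\subset\Omega_m(X^{(\alpha)})\subset\Omega_{(1+\varepsilon)m}(X^+).
\end{equation}
\end{thm}

Neither reversibility nor a geometric assumption is required. Only a \emph{difference} of hitting times enters \eqref{eq:hyp}, so the theorem can apply when the patterns occupy a vanishing fraction of the space. The right inclusion transfers exact recovery guarantees from the chain with jumps to the continuous chain. The left inclusion shows that the jumps bring no further benefit: independent short walks contain one long walk, with exactly the right law and almost the same total length.

We prove Theorem~\ref{thm:main} in Section~\ref{part:2}. In Section~\ref{part:3}, we apply it to sparse recovery and to Metropolis sampling of $k$-space. We also prove a converse for lazy walks on vertex-transitive graphs of bounded degree.

Our couplings use the soft local times of Popov and Teixeira \cite{PT}. With this method, \v{C}ern\'y and Teixeira \cite[Thm.~3.2]{CT} compared the ranges of two general chains having the same stationary law. Their bound requires a length exceeding the mixing time multiplied by the variance of the one-step transition density. For a nearest-neighbour chain this length is at least of order $n$, which excludes strong undersampling.

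The closest work is that of Duminil-Copin, Goswami, Rodriguez, Severo and Teixeira \cite{DGRST}. They compare Poisson clouds of simple random walks of different lengths on $\mathbb Z^d$, $d\ge3$; clouds with geometric lengths were introduced in \cite{Bowen}. The idea of leaving gaps when cutting a long walk, which we use for the right inclusion, appears in \cite{DGRST}. In the opposite direction and beyond the diffusive scale, their inclusion holds outside a set of obstacles. We obtain a full inclusion, for general chains, by splicing the pieces at places where they already touch.

\subsection*{Notation}

The state space is $V$, and $P^*$ is the time reversal of $P$. We write $\pi(f)=\sum_x\pi_xf(x)$ and $p_t(x,y)=P^t(x,y)/\pi_y$. For a matrix $R$, we set $\|R\|_*=\max_{x,y}|R(x,y)|/\pi_y$. This norm does not increase under left multiplication by a stochastic matrix. The letters $C,c$ and the symbol $O(\cdot)$ refer to positive absolute constants, which may change from line to line.

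\section{Theoretical result}\label{part:2}

Throughout this section, we assume \eqref{eq:hyp}. Let $\delta=c_0\varepsilon$ and $z=C_0\log(nm/\eta)$, where $c_0$ is a small and $C_0$ a large absolute constant. We define two window sizes and a bound:
\begin{equation*}
w=\Bigl\lceil\frac{\delta}{\alpha}\Bigr\rceil,\quad
b=\Bigl\lceil\frac{\delta^2w}{z}\Bigr\rceil,\quad
M=\frac{36(1+\alpha\Delta)z^2}{\delta^4}.
\end{equation*}
Let $k$ be any integer in $[\alpha m/2,2\alpha m]$. If the constant in \eqref{eq:hyp} is large enough, then $b\le w\le1/\alpha$ and
\begin{gather}
\alpha(w-1)\le\delta,\qquad (b-1)z\le\delta^2w,\label{eq:par1}\\
3+\frac{36z\Delta}{\alpha wb}\le M,\qquad Mz\le\delta^2k.\label{eq:par2}
\end{gather}

\subsection{Independent pieces}

A \emph{piece} is a finite sequence $\gamma=(\gamma_1,\dots,\gamma_T)$ of states. Let $\mu$ be the law of a stationary $P$-chain whose length $T$ is an independent geometric variable on $\{1,2,\dots\}$ with mean $1/\alpha$. The \emph{pool} is a Poisson process of pairs $(\gamma,h)$, $h>0$, with intensity $\mu\otimes dh$. We call $h$ the \emph{height} of the piece. Listed by increasing height, the pieces are independent with law $\mu$. Their concatenation is a stationary $P^{(\alpha)}$-chain, which we take as $X^{(\alpha)}$.

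Other processes can be extracted from the same pool by the following result.

\begin{thm}[{\cite[Prop.~4.3]{PT}}]\label{thm:slt}
Let $(\Gamma_l)_{l\ge0}$ be a Markov chain on pieces with transition probabilities $q(\gamma,\gamma')\mu(\gamma')$. It can be constructed jointly with the pool, and with independent standard exponential variables $(\xi_l)_{l\ge0}$ that are independent of $(\Gamma_l)$, so that the following holds. Set
\begin{equation*}
G_j(\gamma)=\sum_{l=0}^{j-1}\xi_l\,q(\Gamma_l,\gamma).
\end{equation*}
For every $j$, the points $(\gamma,h)$ of the pool with $h\le G_j(\gamma)$ are exactly the $j$ points $(\Gamma_l,G_l(\Gamma_l))$, $1\le l\le j$.
\end{thm}

When $(\Gamma_l)$ is defined using auxiliary variables, we draw them afterwards from their conditional law given $(\Gamma_l)$. They are then independent of $(\xi_l)$, jointly with $(\Gamma_l)$.

\subsection{Concentration inequalities}

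The first lemma relies on the classical multiplicative martingale of Donsker and Varadhan.

\begin{lemma}\label{lem:dv}
Let $Y$ be a chain with transition matrix $R$ and any initial law. Let $f,f'\ge0$ satisfy $f-f'=(I-R)u$ with $\|u\|_\infty\le M'$. For any integer $T\ge1$ and $0<\theta\le1/2$, with probability at least $1-3e^{-z}$,
\begin{equation*}
\sum_{t=1}^Tf(Y_t)\le\frac{1+\theta}{1-\theta}\sum_{t=1}^Tf'(Y_t)+\frac{2M'z}{\theta}.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume $M'>0$. The function $\phi=1+\theta u/M'$ takes values in $[1-\theta,1+\theta]$. The product $\prod_{t\le T}\phi(Y_{t+1})/R\phi(Y_t)$ has mean one, so $\Exp\prod_{t\le T}(\phi/R\phi)(Y_t)\le3$. By the mean value theorem,
\begin{equation*}
\log\frac{\phi}{R\phi}\ge\frac{\theta}{M'}\Bigl(\frac{f}{1+\theta}-\frac{f'}{1-\theta}\Bigr).
\end{equation*}
Markov's inequality gives the result.
\end{proof}

\begin{lemma}\label{lem:exp}
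Let $(\mathcal F_l)$ be a filtration independent of $(\xi_l)$, and let $\Phi_l\in[0,M]$ be $\mathcal F_{l+1}$-measurable. Set $\Sigma=\sum_{l<k}\Exp(\Phi_l|\mathcal F_l)$. With probability at least $1-2e^{-z}$,
\begin{equation*}
\frac{\Sigma}{1+\delta}-\delta k\le\sum_{l<k}\xi_l\Phi_l\le\frac{\Sigma}{1-\delta}+\delta k .
\end{equation*}
\end{lemma}

\begin{proof}
For $\lambda=\pm\delta/M$, integrating $e^{\lambda\xi_l\Phi_l}$ over $\xi_l$ gives $(1-\lambda\Phi_l)^{-1}\le1+\lambda\Phi_l/(1-\lambda M)$. By successive conditioning,
\begin{equation*}
\Exp\exp\Bigl(\lambda\sum_{l<k}\xi_l\Phi_l-\frac{\lambda\Sigma}{1-\lambda M}\Bigr)\le1 .
\end{equation*}
We conclude by Markov's inequality, since $Mz/\delta\le\delta k$.
\end{proof}

We now bring in $\Delta$. Define the stochastic matrices
\begin{equation*}
U_j=\frac1j\sum_{t=0}^{j-1}P^t,\qquad Q=\alpha P\bigl(I-(1-\alpha)P\bigr)^{-1},
\end{equation*}
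and $K=QU_w^2$. Thus $Q$ runs the chain for a geometric time of mean $1/\alpha$. For $y\in V$, we set
\begin{equation*}
f_{y,j}=\frac{(PU_j)(\cdot,y)}{\pi_y},\qquad \psi_{y,j}=U_wf_{y,j}.
\end{equation*}
Both functions are nonnegative and have mean one under $\pi$.

\begin{lemma}\label{lem:delta}
Let $y\in V$ and $j\in\{b,w\}$.
\begin{enumerate}[(i)]
\item We have $\|P\|_*\le m^2$ and $\psi_{y,j}\le M$.
\item For any initial law, the average of $f_{y,j}$ over $w$ successive states of a $P$-chain is at most $M$ with probability at least $1-3e^{-z}$.
\item For any initial law, a $K$-chain $(Z_l)$ satisfies $\sum_{l<k}\psi_{y,j}(Z_l)=(1+O(\delta))k$ with probability at least $1-6e^{-z}$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the matrices below commute. Let $g=(I-P+\Pi)^{-1}-\Pi$. Then $(I-P)g=I-\Pi$, $\Pi g=0$, and \cite[Ch.~2]{AF}
\begin{equation}\label{eq:hit}
\Exp_x\tau_y=\bigl(g(y,y)-g(x,y)\bigr)/\pi_y .
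\end{equation}
The corresponding matrix for $P^{(\alpha)}$ is
\begin{equation*}
g_\alpha=(I-(1-\alpha)P)^{-1}(I-\Pi)=(I-Q)g .
\end{equation*}
Hence $|Qg(y,y)-Qg(x,y)|\le\Delta\pi_y$ for all $x,y$. Averaging over $x$ under $\pi$ gives $|Qg(y,y)|\le\Delta\pi_y$, so $\|Qg\|_*\le2\Delta$.

For positive integers $i,j\le1/\alpha$, we have
\begin{equation*}
PU_j=\Bigl(\frac{I-P^j}{\alpha j}+PU_j\Bigr)Q,\quad U_i(I-\Pi)=\frac{I-P^i}{i}\,g .
\end{equation*}
These identities give, in turn,
\begin{equation}\label{eq:kernel}
\|PU_jg\|_*\le\frac{6\Delta}{\alpha j},\qquad \|PU_iU_j-\Pi\|_*\le\frac{12\Delta}{\alpha ij}.
\end{equation}
Taking $i=j=1$ and using \eqref{eq:hyp}, we get $\|P\|_*\le1+12\Delta/\alpha\le m^2$. Taking $i=w$ and using \eqref{eq:par2} completes (i). For (ii), we apply Lemma~\ref{lem:dv} with $f=f_{y,j}$, $f'=1$, $u=gf$ and $\theta=1/2$. It bounds the average by $3+24z\Delta/(\alpha wj)\le M$.

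For (iii), write $I-U_w^2=(I-P)R$. Here $R=\sum_{t\ge0}\Prob(J+J'>t)P^t$, with $J,J'$ independent and uniform on $\{0,\dots,w-1\}$. This matrix is nonnegative with row sums $w-1$. Direct computation gives
\begin{gather*}
I-K=(I-Q)(I+\alpha PR),\\
(I-Q)(I+\alpha Pg)=I-\Pi .
\end{gather*}
By \eqref{eq:par1}, $I+\alpha PR$ has an inverse of norm at most $2$ on $\ell_\infty$. Therefore
\begin{equation*}
u=(I+\alpha PR)^{-1}(I+\alpha Pg)(\psi_{y,j}-1)
\end{equation*}
solves $(I-K)u=\psi_{y,j}-1$. By \eqref{eq:kernel} and $\alpha w\le1$, we have $\|u\|_\infty\le36\Delta/(\alpha wj)\le M$. It remains to apply Lemma~\ref{lem:dv} with $\theta=\delta$ to the pairs $(\psi_{y,j},1)$ and $(1,\psi_{y,j})$, and to use \eqref{eq:par2}.
\end{proof}

\subsection{Continuous trajectories}

Both constructions use independent variables $J_l,J_l',T_l$, $l\ge1$. The first two are uniform on $\{0,\dots,w-1\}$, and $T_l$ is geometric with mean $1/\alpha$. By Chernoff's inequality and \eqref{eq:par2}, with probability at least $1-2e^{-z}$,
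\begin{equation}\label{eq:len}
(1-\delta)k/\alpha\le T_1+\dots+T_k\le(1+\delta)k/\alpha .
\end{equation}

\begin{prop}[Cutting]\label{prop:cut}
The pool can be coupled with a stationary $P$-chain $X^+$ so that, with probability $1-O(ne^{-z})$, the pieces of height at most $(1-C\delta)k$ occur as disjoint segments of the first $(1+3\delta)k/\alpha$ states of $X^+$.
\end{prop}

\begin{proof}
Take a stationary chain $(X_t^+)_{t\ge0}$ independent of the variables above. Set $\sigma_0=0$, $\sigma_l=\sigma_{l-1}+J_l+J_l'+T_l$ and $Z_l=X^+_{\sigma_l}$. Then $(Z_l)$ is a $K$-chain. Let $\Gamma_0=(X_0^+)$, and let $\Gamma_l$ consist of the last $T_l$ states up to time $\sigma_l$.

Given the previous pieces, the first state of $\Gamma_{l+1}$ has law $PU_w^2(Z_l,\cdot)$. Hence $(\Gamma_l)$ is a Markov chain, and Theorem~\ref{thm:slt} applies with
\begin{equation*}
G_k(\gamma)=\sum_{l<k}\xi_l\,\psi_{\gamma_1,w}(Z_l).
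\end{equation*}
For each of the $n$ values of $\gamma_1$, we use Lemma~\ref{lem:delta}(i),(iii) and Lemma~\ref{lem:exp}, with $\mathcal F_l$ generated by $Z_0,\dots,Z_l$. With probability $1-O(ne^{-z})$, we obtain $G_k\ge(1-C\delta)k$ everywhere. All pieces below this height are then among $\Gamma_1,\dots,\Gamma_k$. Finally, \eqref{eq:par1} and \eqref{eq:len} give $\sigma_k\le(1+3\delta)k/\alpha$.
\end{proof}

The opposite inclusion allows no gaps, and a piece of the pool typically does not start next to the end of another one. We therefore let a whole window at the end of one piece connect to a whole window at the beginning of the next.

\begin{prop}[Splicing]\label{prop:splice}
The pool can be coupled with a stationary $P$-chain $X^-$ so that, with probability $1-O(nm^4e^{-z})$, the first $(1-\delta)k/\alpha$ states of $X^-$ form a concatenation of segments of distinct pieces of height at most $(1+C\delta)k$.
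\end{prop}

\begin{proof}
\emph{Step 1: the chain of pieces.}
Let $\mu'$ be $\mu$ conditioned on the length being at least $2w-1$. Under $\mu'$, the length is $2(w-1)$ plus a geometric variable of mean $1/\alpha$. On such pieces $\mu'=\rho\mu$, where $\rho=(1-\alpha)^{-2(w-1)}\le1/(1-2\delta)$. We call the first $w$ states of such a piece its \emph{head}, and the last $w$ its \emph{tail}.

Draw $\Gamma_0$ from $\mu'$. Given $\Gamma_{l-1}$, its \emph{exit} $x$ is state number $1+J_l$ of its tail. Draw $\Gamma_l$ from the probability distribution
\begin{equation*}
\gamma\longmapsto p_1(x,\gamma_{w-J_l'})\,\mu'(\gamma),
\end{equation*}
and call position $w-J_l'$ its \emph{entrance}. This weighting does not change the law of the length, which we write as $2(w-1)+T_l$. Given the length and the past, the states from the entrance onwards form a $P$-chain with initial law $P(x,\cdot)$.

Let $X^-$ follow $\Gamma_1,\Gamma_2,\dots$, each from its entrance to its exit. Conditionally on all the $J_l,J_l',T_l$, this is a stationary $P$-chain. It takes $J_l'+T_l+J_{l+1}\ge T_l$ states from $\Gamma_l$. In view of \eqref{eq:len}, it suffices to bound the heights of $\Gamma_1,\dots,\Gamma_k$.

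Averaging over $J_l,J_l'$ shows that $(\Gamma_l)$ is a Markov chain. Theorem~\ref{thm:slt} applies, and for pieces of length at least $2w-1$,
\begin{gather*}
G_k(\gamma)=\frac{\rho}{w}\sum_{i=1}^wF(\gamma_i),\\
F(y)=\sum_{l<k}\frac{\xi_l}{w}\sum_{x\in\mathrm{tail}(\Gamma_l)}p_1(x,y),
\end{gather*}
where tails are counted with multiplicity.

\emph{Step 2: smoothing.}
The function $F$ may be very irregular, so we first control $F'=b^{-1}\sum_{t<b}(P^*)^tF$. Since $(P^*)^tp_1(x,\cdot)=p_{t+1}(x,\cdot)$, we have
\begin{equation*}
F'(y)=\sum_{l<k}\xi_l\Phi_l,\qquad \Phi_l=\frac1w\sum_{x\in\mathrm{tail}(\Gamma_l)}f_{y,b}(x).
\end{equation*}
Let $Z_l$ be the first state of the tail of $\Gamma_l$. The spliced path goes from $Z_{l-1}$ to $Z_l$ in $J_l+J_l'+T_l$ transitions, so $(Z_l)$ is a $K$-chain.

Let $\mathcal F_l$ be generated by $\Gamma_0,\dots,\Gamma_{l-1}$, by $(J_i,J_i',T_i)_{i\le l}$ and by the part of $\Gamma_l$ up to $Z_l$. The entrance does not come after $Z_l$. Hence, given $\mathcal F_l$, the tail of $\Gamma_l$ is a $P$-chain started at $Z_l$, and $\Exp(\Phi_l|\mathcal F_l)=\psi_{y,b}(Z_l)$.

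By Lemma~\ref{lem:delta}(ii), all the $\Phi_l$, $l<k$, are at most $M$ with probability at least $1-3ke^{-z}$. We apply Lemma~\ref{lem:exp} to $\min(\Phi_l,M)$, then Lemma~\ref{lem:delta}(iii) and a union bound over $y$. With probability $1-O(nke^{-z})$, this gives
\begin{equation}\label{eq:smooth}
\max_yF'(y)\le k',\qquad k'=(1+C\delta)k .
\end{equation}

\emph{Step 3: an independent piece.}
Fix $F$ satisfying \eqref{eq:smooth}. We have $F-F'=(I-P^*)u$, where
\begin{equation*}
0\le u=\sum_{t=0}^{b-1}\frac{b-1-t}{b}(P^*)^tF\le(b-1)F'.
\end{equation*}
Under $\mu'$, the head read backwards is a $P^*$-chain. By Lemma~\ref{lem:dv}, outside a set of $\mu'$-measure at most $3e^{-z}$,
\begin{equation*}
G_k(\gamma)\le\rho k'\Bigl(\frac{1+\delta}{1-\delta}+\frac{2(b-1)z}{\delta w}\Bigr).
\end{equation*}
By \eqref{eq:par1}, the right side is at most $h=(1+C\delta)k$, with a larger $C$. Taking expectations over $F$, we get
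\begin{equation*}
\Exp\,\mu'\{G_k>h\}=O(nke^{-z}).
\end{equation*}

\emph{Step 4: the selected pieces.}
The height of $\Gamma_l$ is $G_l(\Gamma_l)$. The function $G_l$ is determined by $(\Gamma_i,\xi_i)_{i<l}$. Given these variables, the law of $\Gamma_l$ is at most $\|P\|_*\,\mu'\le m^2\mu'$. For $l\le k$ we have $G_l\le G_k$, and thus
\begin{equation*}
\Prob\bigl(G_l(\Gamma_l)>h\bigr)\le m^2\,\Exp\,\mu'\{G_k>h\}.
\end{equation*}
Summing over $l\le k\le2m$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The total length of the pieces of height at most $h$ is a compound Poisson variable with mean $h/\alpha$. By Chernoff's inequality and \eqref{eq:par2}, with probability $1-O(e^{-z})$, it is at most $m$ for $h=(1-\delta)\alpha m$ and at least $m$ for $h=(1+\delta)\alpha m$.

We use the same pool in Proposition~\ref{prop:cut}, with $k=\lceil(1+\varepsilon/2)\alpha m\rceil$, and in Proposition~\ref{prop:splice}, with $k=\lceil(1-\varepsilon/2)\alpha m\rceil$. Take $c_0$ small enough. The first $(1+\varepsilon)m$ states of $X^+$ then contain all pieces of height at most $(1+\delta)\alpha m$. The first $(1-\varepsilon)m$ states of $X^-$ are taken from distinct pieces of height at most $(1-\delta)\alpha m$. This proves \eqref{eq:sand}. The failure probability is $O(nm^4e^{-z})$, which is at most $\eta$ for $C_0$ large.
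\end{proof}

\begin{remark}
Second order chains, suggested in \cite{CCWG} to obtain smoother paths, are also covered. It suffices to apply Theorem~\ref{thm:main} to the chain of successive pairs, provided it is irreducible. A jump then redraws the pair.
\end{remark}

\section{Results and discussion}\label{part:3}

\subsection{Sparse recovery}

Let the rows $a_i$ of $A$ be indexed by $V$, and let $A_\Omega$ keep the rows in $\Omega$. We say that $\Omega$ \emph{recovers} a signal $\mathbf x$ if $\mathbf x$ is the unique solution of
\begin{equation*}
\min\|\mathbf v\|_1\quad\text{subject to}\quad A_\Omega\mathbf v=A_\Omega\mathbf x .
\end{equation*}
This property is preserved when $\Omega$ grows. Fix any matrix and any class of signals. Let $\mathcal S_\alpha(m)$ be the probability that $\Omega_m(X^{(\alpha)})$ recovers the whole class, where $\alpha=0$ means no jumps. Under \eqref{eq:hyp}, Theorem~\ref{thm:main} gives
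\begin{equation*}
\mathcal S_0((1-\varepsilon)m)-\eta\le\mathcal S_\alpha(m)\le\mathcal S_0((1+\varepsilon)m)+\eta .
\end{equation*}
The same holds with total variation, or any other regularizer, in place of the $\ell_1$ norm. In particular, $\alpha$ becomes a free parameter in the analysis of the jump-free chain.

\begin{prop}\label{prop:cs}
Let $A$ be unitary with $\|a_i\|_\infty^2\le L\pi_i$ for all $i$, and let $P$ be irreducible with stationary law $\pi$. Let $s\ge1$, and suppose that for some $\alpha\in(0,1)$,
\begin{equation*}
m\ge C\bigl(\Delta(\alpha)+Ls/\alpha\bigr)\log^3(nm).
\end{equation*}
Then, with probability at least $0.9$, the first $m$ states of the stationary $P$-chain recover every $s$-sparse signal.
\end{prop}

\begin{proof}
By \cite[Thm.~2.6]{BDJR}, $CLs\log^2(2Ls)\log(en)$ independent draws from $\pi$ recover all $s$-sparse signals with probability at least $0.99$. The first states of the pieces are such draws. With probability at least $0.99$, more than $\alpha m/8$ of them occur by time $\lfloor m/2\rfloor$. This is enough, since $2Ls\le m$. As $L\ge1$, Theorem~\ref{thm:main} applies at time $\lfloor m/2\rfloor$ with $\varepsilon=1/2$ and $\eta=0.01$.
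\end{proof}

\subsection{Metropolis sampling of $k$-space}

From now on, $P$ is reversible and lazy, that is, $P(x,x)\ge1/2$. Norms refer to $\pi$, and $\Dir(f)=\langle f,(I-P)f\rangle_\pi$. The spectrum of $P$ is nonnegative, so the kernel $(g-g_\alpha)(x,y)/\pi_y$ is positive semidefinite. Its largest entry in modulus is thus on the diagonal, where it equals $\sum_t(1-(1-\alpha)^t)(p_t(y,y)-1)$. By \eqref{eq:hit},
\begin{equation}\label{eq:heat}
\Delta\le2\max_y\sum_{t\ge1}\min(1,\alpha t)\,\bigl(p_t(y,y)-1\bigr).
\end{equation}

Let $V=\{-N,\dots,N\}^d$, with $d\in\{2,3\}$ and $N\ge2$. Let $\pi_\omega$ be either uniform or proportional to $(1+|\omega|)^{-d}$. The second choice suits Shannon wavelets, and also Haar wavelets when $d=2$ \cite{KW}, with $L=O(\log n)$. The lazy Metropolis chain moves from $\omega$ to each grid neighbour $\omega'$ with probability $\min(1,\pi_{\omega'}/\pi_\omega)/(4d)$, and stays put otherwise. We define the acceleration factor as $r=n/m$, so repeated visits count towards the scan time.

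\begin{prop}\label{prop:k}
Consider this chain, with $m\le n$.
\begin{enumerate}[(i)]
\item If $d=3$, then $\Delta\le Cn\sqrt\alpha\,\log^{3/2}n$. Hence \eqref{eq:sand} can be achieved with probability at least $1-1/n$ whenever
\begin{equation*}
\frac{C\log^3n}{\varepsilon^6m}\le\alpha\le\frac{c\,\varepsilon^{12}}{r^2\log^9n}.
\end{equation*}
\item If $\alpha m\ge C\log n$ and $\alpha^{d-2}r^2\ge C$, there is a cube that $X^{(\alpha)}$ visits within $m$ steps with probability at least $0.99$. The stationary $P$-chain visits it within $2m$ steps with probability at most $0.01$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) We first show that
\begin{equation}\label{eq:sob}
\|f-\pi(f)\|_6^2\le S\,\Dir(f),\qquad S=CN^2\log N .
\end{equation}
For uniform $\pi$, this follows from the discrete Sobolev--Poincar\'e inequality on a cube. Otherwise, cover $V$ by the shells $V_j=\{2^{-j-2}N\le|\omega|_\infty\le2^{-j}N\}$, the last one being replaced by a central cube of bounded size. Each shell is a connected union of boundedly many overlapping cubes, and $\pi$ is comparable to $1/(|V_j|\log N)$ on it. Let $\bar f_j$ be the unweighted average of $f$ on $V_j$. The same inequality gives
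\begin{equation*}
\Bigl(\frac1{|V_j|}\sum_{V_j}|f-\bar f_j|^6\Bigr)^{1/3}\le C4^{-j}N^2\log N\;\Dir(f).
\end{equation*}
Successive shells share a fixed proportion of their points, so $|\bar f_j-\bar f_{j+1}|^2$ obeys the same bound. Summing a geometric series, we find that the average of $|f-\bar f_0|^6$ on each shell is at most $(CN^2\log N\,\Dir(f))^3$. This proves \eqref{eq:sob}.

We now use Nash's argument \cite{DSC}. Let $f_t=p_t(\cdot,y)-1$ and $v_t=\|f_t\|_2^2=p_{2t}(y,y)-1$. Since $\|f_t\|_1\le2$, H\"older's inequality gives $\|f_t\|_6^2\ge cv_t^{5/3}$. Therefore
\begin{equation*}
v_t-v_{t+1}\ge\Dir(f_t)\ge cv_t^{5/3}/S ,
\end{equation*}
and $v_t^{-2/3}$ increases by at least $c/S$ at each step. It follows that $p_t(y,y)-1\le C(S/t)^{3/2}$ for $t\ge2$. This also holds for $t=1$, because $1/\pi_y\le Cn\log n$. Inserting the bound into \eqref{eq:heat} gives $\Delta\le CS^{3/2}\sqrt\alpha$, as claimed.

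(ii) Let $B$ be the smallest cube at a given corner of $V$ with $\pi(B)\ge5/(\alpha m)$, and let $\ell$ be its side. The chain $X^{(\alpha)}$ misses $B$ with probability at most $(1-\alpha\pi(B))^m\le e^{-5}$.

On $\{|\omega|_\infty\ge N/2\}$, the density is comparable to a constant lying between $c/(n\log n)$ and $C/n$. The assumptions thus give $\ell\le N/4$, $\pi(B)\le C/(\alpha m)$ and $\ell^d\ge cr/\alpha$. The function $\phi=\min(1,\operatorname{dist}_\infty(\cdot,B)/\ell)$ satisfies $1-\|\phi\|_2^2\le C\pi(B)$ and $\Dir(\phi)\le C\pi(B)/\ell^2$.

Let $P_B$ be the restriction of $P$ to $V\setminus B$. By positivity of its entries and the spectral theorem, the probability of avoiding $B$ during $2m$ steps is
\begin{equation*}
\langle1,P_B^{2m-1}1\rangle_\pi\ge\langle\phi,P_B^{2m-1}\phi\rangle_\pi\ge\|\phi\|_2^2-2m\,\Dir(\phi).
\end{equation*}
The probability of visiting $B$ is thus at most $C/(\alpha m)+C/(\alpha\ell^2)$. We conclude using $\alpha\ell^2\ge c(\alpha^{d-2}r^2)^{1/d}$.
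\end{proof}

The two dimensions therefore behave differently, provided the expected number of jumps is at least polylogarithmic. In 2D, jumps change the coverage at every sufficiently large acceleration factor. In 3D, they begin to do so at $\alpha\approx r^{-2}$, up to logarithms.

In 3D, if $Ls\le n$, we may also take $\alpha=(Ls/n)^{2/3}/\log n$ in Proposition~\ref{prop:cs}. The jump-free Metropolis chain then recovers all $s$-sparse signals, with probability at least $0.9$, as soon as
\begin{equation*}
m\ge C\,n^{2/3}(Ls)^{1/3}\log^4n .
\end{equation*}
For comparison, the spectral gap $\gap(P)$ is $O(n^{-2/3})$ here, and the bound of \cite{CCWG} is of order $L^2s^2\log n/\gap(P)$.

\begin{remark}
For the lazy simple random walk on the torus $(\mathbb Z/N\mathbb Z)^d$ with $d\ge3$, the standard bound $p_t(y,y)-1\le C_d\,nt^{-3/2}$ and \eqref{eq:heat} give $\Delta\le C_d\,n\sqrt\alpha$. Fix $\varepsilon$ and the ratio $m/n$. Then \eqref{eq:sand} holds on the whole torus, with high probability, for pieces of mean length only a constant times $\log^6n$.
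\end{remark}

\subsection{A converse}

The parameter $\Delta$ gives the correct threshold well beyond grids.

\begin{thm}\label{thm:conv}
For every $D$ there is a constant $C_D$ with the following property. Let $P$ be the lazy simple random walk on a finite connected vertex-transitive graph of degree $D$. If $C_D/\alpha\le m\le\Delta/C_D$, then under any coupling of stationary chains,
\begin{equation*}
\Prob\bigl(\Omega_{m/2}(X^-)\subset\Omega_m(X^{(\alpha)})\subset\Omega_{2m}(X^+)\bigr)\le1/5 .
\end{equation*}
\end{thm}

Fix a vertex $o$ and write $p_t=p_t(o,o)$. By laziness and transitivity, $p_t$ is nonincreasing and $p_t(x,y)\le p_t$. We need two facts. The first is due to Peres, Sauerwald, Sousi and Stauffer \cite{PSSS}. Two independent stationary walks, each making $\ell\ge1$ transitions, have a common vertex with probability at most
\begin{equation}\label{eq:psss}
C\ell^2/H,\qquad H=\sum_{t,t'=0}^{\ell}p_{t+t'} .
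\end{equation}
The second follows from the spectral embedding method \cite{LO}.

\begin{lemma}\label{lem:gap}
If $m\ge D$, then $1/\gap(P)\le128\,m\,p_m^2$.
\end{lemma}

\begin{proof}
Let $\Theta(x)$ be the projection of the indicator of $x$ on the eigenspace of $1-\gap(P)$. By transitivity, a common rescaling makes all these vectors of unit length. After $t$ transitions from any vertex, the mean squared displacement of $\Theta$ is at most $2t\gap(P)$.

Set $\lambda=2\sqrt{m\gap(P)}$, and measure distances through $\Theta$. Taking $t=1$ shows that each edge has length at most $\lambda$. Taking $t=m$ shows that the ball of radius $\lambda$ about any vertex $x$ has probability at least $1/2$ under $P^m(x,\cdot)$. Its $\pi$-measure is therefore at least $1/(2p_m)$.

Since $\Theta$ has mean zero, some vertex lies at distance at least $\sqrt2$ from $o$. Along a path to it, select the first vertex at distance at least $4i\lambda$ from $o$, for each integer $0\le i\le\sqrt2/(4\lambda)$. The corresponding balls are disjoint, so $\sqrt2/(4\lambda)\le2p_m$.
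\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Take $\ell=\lceil1/\alpha\rceil$ in \eqref{eq:psss}. We choose a large integer $\kappa$ depending on $D$, and then $C_D$ large in terms of $\kappa$ and $D$.

\emph{Case 1: $\alpha H\ge\kappa m$.}
We show that the pieces are too disconnected to contain a long walk. Say that two walks \emph{touch} if their ranges are at graph distance at most one. A walk adjacent to a set enters it at the next step with probability at least $1/(2D)$. We split pieces into blocks of $\ell$ states and use \eqref{eq:psss}. Two independent pieces of lengths $T,T'$ then touch with probability at most $CD\lceil T/\ell\rceil\lceil T'/\ell\rceil\ell^2/H$.

Among the first $\lceil2\alpha m\rceil$ pieces, those touching another one thus have expected total length at most
\begin{equation*}
CD(\alpha m)^2\ell^3/H\le CDm/\kappa .
\end{equation*}
Hence, with probability at least $0.9$, three events hold together: this total is less than $m/4$, each of the $\lceil2\alpha m\rceil$ pieces is shorter than $m/4$, and these pieces cover the first $m$ steps. Every connected component of $\Omega_m(X^{(\alpha)})$ then carries fewer than $m/4$ visits. Since $\Omega_{m/2}(X^-)$ is connected, the left inclusion fails.

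\emph{Case 2: $\alpha H<\kappa m$.}
We construct a set that only the chain with jumps is likely to visit. Since $H\ge\ell^2p_\ell/2$, we have $p_\ell\le2\kappa\alpha m$. Define
\begin{equation*}
u=\sum_{t\ge0}(1-1/m)^t\,p_{\ell+t}(\cdot,o).
\end{equation*}
Then $\pi(u)=m$ and $\max u=u(o)=\Lambda m$ for some $\Lambda\ge1$. Moreover, $\sum_{t=\ell}^mp_t\le4\Lambda m$, so $p_m\le8\Lambda$. By \eqref{eq:heat} and Lemma~\ref{lem:gap},
\begin{equation*}
\frac\Delta2\le\alpha H+4\Lambda m+\frac{p_m}{\gap(P)}\le(\kappa+C\Lambda^3)\,m .
\end{equation*}
As $\Delta\ge C_Dm$, choosing $C_D$ large makes $\Lambda/\kappa$ as large as we wish.

Let $B_0=\{u\ge\Lambda m/2\}$. The process $(1-1/m)^tu(X_t)$ is a nonnegative supermartingale. Hence the stationary $P$-chain visits $B_0$ within $2m$ steps with probability at most $32/\Lambda$. On the other hand,
\begin{equation*}
P^\ell u(o)\ge u(o)-\ell p_\ell\ge(\Lambda-4\kappa)m\ge\tfrac34\max u .
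\end{equation*}
Thus $P^\ell(o,B_0)\ge1/2$, and $\pi(B_0)\ge1/(2p_\ell)\ge1/(4\kappa\alpha m)$.

Take the images of $B_0$ under $40\kappa$ independent uniform automorphisms. Their union has expected measure at least $1-e^{-10/(\alpha m)}\ge5/(\alpha m)$. Fix such a union $B$ with $\pi(B)\ge5/(\alpha m)$. The chain $X^{(\alpha)}$ visits $B$ within $m$ steps with probability at least $1-e^{-5}$. The chain $X^+$ visits it within $2m$ steps with probability at most $1280\kappa/\Lambda\le0.1$. The right inclusion therefore has probability at most $0.1+e^{-5}<1/5$.
\end{proof}

\section{Conclusion}

We have shown that, for any finite irreducible chain at equilibrium, sampling with jumps and continuous sampling dominate each other up to a factor $1\pm\varepsilon$ in length, once the length exceeds $\Delta+1/\alpha$ by a polylogarithmic factor. Below $\Delta$, on vertex-transitive graphs of bounded degree and with enough jumps, either the pieces fail to connect or the continuous walk misses a set that they reach. We do not claim this converse for arbitrary chains. The powers of $\varepsilon$ and of the logarithm have not been optimized, so the thresholds obtained for $k$-space are asymptotic statements rather than numerical prescriptions for current image sizes.

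\end{document}
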